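# A note on the optimality of approximate models among rank-constrained preconditioners, for block bidiagonal least squares and weakly-constrained 4D-Var

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares problems with a block bidiagonal model matrix and block diagonal weights are considered, together with all symmetric positive-definite preconditioners whose coupling across each block boundary has at most a prescribed rank. It is shown that an optimal one can always be built from a low-rank approximate model and modified weights, and a minimax formula gives its condition number to within an additive error of one. In the absence of an observation term, keeping the true weights at most squares this condition number, and the exponent is sharp. For weakly-constrained 4D-Var with errors uncorrelated in time, an explicit truncation achieves at most the square of the optimum for any number of sub-windows. Approximating the optimum within a fixed factor smaller than 3/2 is NP-hard.

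## 1 Introduction

The state formulation of weakly-constrained 4D-Var leads to weighted least-squares problems

$$\min_x\ \tfrac12\|Lx-b\|_{D^{-1}}^2+\tfrac12\|Hx-d\|_{R^{-1}}^2, \tag{1.1}$$

where $x=(x_0,\dots,x_N)$ with $x_j\in\mathbb R^n$, and

$$(Lx)_0=x_0,\qquad (Lx)_j=x_j-M_jx_{j-1},\qquad D=\operatorname{diag}(Q_0,\dots,Q_N).$$

Throughout, the model matrices $M_j$ are arbitrary, the $Q_j$ are symmetric positive-definite, and $G=H^TR^{-1}H$ is block diagonal and positive semidefinite. The normal equations then have the block tridiagonal matrix

$$S=L^TD^{-1}L+G. \tag{1.2}$$

Solving with $L$ is sequential in time. One therefore replaces the $M_j$ by simpler matrices $\tilde M_j$ and preconditions with $\tilde L^TD^{-1}\tilde L$ [8]. Extending work of Braess and Peisker [4], Gratton, Gürol, Simon and Toint [10] bounded the resulting spectrum in terms of $\|L\tilde L^{-1}-I\|_2$ and $\kappa_2(D)$. They showed that the weights can ruin an otherwise good approximation, and they pointed to the choice of a good parallelizable $\tilde L$ as a remaining difficulty. It is still a practical obstacle [13].

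Their analysis takes the form of the preconditioner as given. The question asked here is whether that form is itself to blame: *can a preconditioner of some other kind, exchanging no more information between sub-windows, do better than every approximate model?*

To make this precise, let $P_{[j]}$ be the submatrix of $P$ in block rows $j,\dots,N$ and block columns $0,\dots,j-1$. For $r=(r_1,\dots,r_N)$ with $0\le r_j\le n$, define

$$\mathcal P_r=\{P=P^T\succ0:\ \operatorname{rank}P_{[j]}\le r_j,\ j=1,\dots,N\},\qquad 
\kappa_r=\min_{P\in\mathcal P_r}\kappa(S,P), \tag{1.3}$$

where $\kappa(S,P)=\lambda_{\max}(P^{-1}S)/\lambda_{\min}(P^{-1}S)$. By the block inversion formula, $P_{[j]}$ and $(P^{-1})_{[j]}$ have equal rank. Hence $\mathcal P_r$ contains every symmetric positive-definite preconditioner that a linear algorithm can apply by passing $r_j$ numbers each way across the $j$-th boundary. Examples are the choice $\tilde M_j=0$ (with $r_j=0$), the truncated model of Tabeart and Pearson [15] (with $r_j\in\{0,n\}$), and the rank-$k$ randomized preconditioners of Daužickaitė et al. [5] (with $r_j=2k$). The choice $\tilde M_j=I_n$ is cheap in arithmetic, but has $r_j=n$.

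We show that the answer is negative provided the weights may be modified. We then determine $\kappa_r$ to within an additive error of one. This yields a converse to the analysis of [10]: $\sqrt{\kappa_r}$ differs by at most one from twice the smallest weighted error of a model with ranks $r$. For $G=0$, we also show that insisting on the true weights costs at most a squaring.

Two extreme cases of (1.3) are known. For $r=0$, block Jacobi is optimal [7, 9]. For two blocks, the problem is solved by a scaled truncated singular value decomposition [1, 19]. The multilevel bounds for that technique in [18], which concern general matrices, involve the number of levels and the condition number of the unpreconditioned matrix. Covariance-aware model reduction was proposed for 4D-Var in [14]. Truncating canonical correlations, as in Section 4, is an idea of Desai and Pal [6]. Green's error bound for it [11] concerns time-invariant systems and accumulates over all discarded correlations, whereas the bound proved here for (1.2) involves only the largest one. We know of no earlier characterization of the optimum in (1.3) for general $N$ and $r$.

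Section 2 contains the main analysis and Section 3 two examples. The choice of the approximate model in data assimilation is treated in Section 4, and Section 5 concludes.

## 2 Preconditioning weighted least squares under a rank constraint

Norms without a subscript are Euclidean or spectral, and $\preceq$ is the positive semidefinite order. Any preconditioner can be scaled so that

$$S\preceq P\preceq\kappa(S,P)\,S. \tag{2.1}$$

Since rank constraints are closed, compactness shows that the minimum in (1.3) is attained.

We call *model preconditioner* a matrix $P=\tilde L^T\tilde D^{-1}\tilde L$, where $\tilde L$ is built from matrices $\tilde M_j$ as $L$ is from the $M_j$, and $\tilde D=\operatorname{diag}(\tilde Q_0,\dots,\tilde Q_N)\succ0$. We first recall a standard fact.

> **Lemma 2.1.** A symmetric positive-definite matrix $P$ is a model preconditioner if and only if it is block tridiagonal. In that case $\operatorname{rank}P_{[j]}=\operatorname{rank}\tilde M_j$, and
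> $$y^T\tilde Q_j^{-1}y=\min\{x^TPx:\ x_0=\dots=x_{j-1}=0,\ x_j=y\}. \tag{2.2}$$

**Proof.** A model preconditioner is block tridiagonal, with $P_{j,j-1}=-\tilde Q_j^{-1}\tilde M_j$. The converse follows by block Gaussian elimination starting from the last block. For $x$ as in (2.2),

$$x^TPx=\|y\|^2_{\tilde Q_j^{-1}}+\sum_{i>j}\|x_i-\tilde M_ix_{i-1}\|^2_{\tilde Q_i^{-1}},$$

and the last sum can be made to vanish. $\square$

A member of $\mathcal P_r$ is in general dense. We now show that its long-range couplings can always be removed at no cost. The proof uses generalized Schur complements [3], and is related to the splitting of a sparse convex quadratic into convex elements [12]. Here the matrix to be split is dense, and the ranks must be controlled.

> **Theorem 2.2.** Let $P\in\mathcal P_r$ satisfy $P\succeq S$. Then there are positive semidefinite matrices $K_1,\dots,K_N$, with $x^TK_jx$ depending only on $(x_{j-1},x_j)$, such that $P'=S+\sum_jK_j$ satisfies
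> $$P'\in\mathcal P_r\qquad\text{and}\qquad S\preceq P'\preceq P.$$

**Proof.** For $T\succeq0$ and an index set $a$, let

$$T/a=T-T_{\bullet a}T_{aa}^{+}T_{a\bullet},$$

a matrix of the same size as $T$, with $T/\emptyset=T$. If $T=F^TF$, then $T/a=F^T(I-\Theta)F$, where $\Theta$ is the orthogonal projector onto the span of the columns of $F$ indexed by $a$. Thus $0\preceq T/a\preceq T$, the rows and columns of $T/a$ indexed by $a$ vanish, and zero rows of $T$ remain zero.

We construct the $K_j$ in increasing order of $j$. Suppose that

$$T=P-S-K_1-\dots-K_{j-1}\succeq0,$$

which holds for $j=1$. Partition the block indices into

$$a=\{0,\dots,j-2\},\qquad b=\{j-1\},\qquad c=\{j\},\qquad d=\{j+1,\dots,N\},$$

and set $T'=T/a$ and $K_j=T'/d$. Then $K_j$ is supported on $b\cup c$ and $0\preceq K_j\preceq T$. The construction can therefore continue, and it ends with $S\preceq P'\preceq P$.

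It remains to check the rank at boundary $j$. Write

$$P_{[j]}=\begin{pmatrix}U_c\\U_d\end{pmatrix}\begin{pmatrix}V_a^T&V_b^T\end{pmatrix},$$

with inner dimension $r_j$. The matrices $K_1,\dots,K_{j-1}$ vanish in the rows $c\cup d$, and the only block of $S_{[j]}$ that can be nonzero is $S_{cb}$. Hence

$$T_{ca}=U_cV_a^T,\qquad T_{da}=U_dV_a^T,\qquad T_{cb}=U_cV_b^T-S_{cb},\qquad T_{db}=U_dV_b^T.$$

With $\hat V^T=V_b^T-V_a^TT_{aa}^+T_{ab}$, the first elimination gives

$$T'_{cb}=U_c\hat V^T-S_{cb},\qquad T'_{db}=U_d\hat V^T.$$

The second then gives

$$P'_{j,j-1}=S_{cb}+(K_j)_{cb}=\big(U_c-T'_{cd}(T'_{dd})^+U_d\big)\hat V^T,$$

which has rank at most $r_j$. As $P'$ is block tridiagonal, $P'\in\mathcal P_r$. $\square$

> **Corollary 2.3.** The optimum $\kappa_r$ is attained by a model preconditioner with $\operatorname{rank}\tilde M_j\le r_j$ for all $j$.

**Proof.** Scale an optimal $P$ as in (2.1), and apply Theorem 2.2 and Lemma 2.1. $\square$

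The theorem gives more than a comparison of condition numbers. By the Courant–Fischer principle, the ordered eigenvalues satisfy $\lambda_k(P^{-1}S)\le\lambda_k(P'^{-1}S)\le1$ for every $k$.

We next determine the value of $\kappa_r$. For a given $x$, put

$$u_j=Q_j^{-1/2}M_jx_{j-1},\qquad v_j=Q_j^{-1/2}x_j,$$

so that

$$x^TSx=\|x_0\|^2_{Q_0^{-1}}+x^TGx+\sum_{j=1}^N\|v_j-u_j\|^2. \tag{2.3}$$

Let $\mathcal X_r$ be the set of tuples $X=(X_1,\dots,X_N)$ of orthogonal projectors on $\mathbb R^n$ with $\operatorname{rank}(I-X_j)\le r_j$. For $X\in\mathcal X_r$ and $t>0$, define a symmetric matrix $P_{X,t}$ by

$$x^TP_{X,t}\,x=x^TSx+\sum_{j=1}^N\|X_j(t\,u_j+t^{-1}v_j)\|^2. \tag{2.4}$$

This is a compensated dropping of couplings, in the spirit of Ajiz and Jennings [2]. The cross term between $x_{j-1}$ and $x_j$ is $-2v_j^T(I-X_j)u_j$, so $P_{X,t}\in\mathcal P_r$. It turns out that this small family is nearly as good as the whole class, even with $t=1$.

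> **Theorem 2.4.** For every $P\in\mathcal P_r$ with $P\succeq S$, there is an $X\in\mathcal X_r$ such that $S\preceq P_{X,1}\preceq P+S$. Consequently
> $$\beta_r\le\kappa_r\le\beta_r+1,\qquad\text{where}\qquad\beta_r=\min_{X\in\mathcal X_r}\ \max_{x\ne0}\ \frac{\sum_j\|X_j(u_j+v_j)\|^2}{x^TSx}. \tag{2.5}$$

**Proof.** Take $P'$ and the $K_j$ from Theorem 2.2, and fix $j$. The quadratic form

$$p_j=\|v_j-u_j\|^2+x^TK_jx$$

is positive semidefinite in $(x_{j-1},x_j)$. It can thus be written as $p_j=\|Yx_{j-1}+Zx_j\|^2$, and $Z^TY=P'_{j,j-1}$ has rank at most $r_j$.

Because $\|v_j-u_j\|^2\le p_j$, the map $Yx_{j-1}+Zx_j\mapsto v_j-u_j$ is a well-defined linear contraction. Extending it by zero on the orthogonal complement of its domain, we obtain a matrix $\Gamma$ with

$$\|\Gamma\|\le1,\qquad \Gamma Yx_{j-1}=-u_j,\qquad\Gamma Zx_j=v_j.$$

Let $\Theta=(Y^+)^TY^T$ be the orthogonal projector onto the range of $Y$. Then $\operatorname{rank}(\Theta Z)\le r_j$, and

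$$\Gamma(I-2\Theta)(Yx_{j-1}+Zx_j)=u_j+v_j-2\,\Gamma\Theta Zx_j.$$

Let $X_j$ project onto the orthogonal complement of the range of $\Gamma\Theta Z$, so that $\operatorname{rank}(I-X_j)\le r_j$. Multiplying the last identity by $X_j$, and using that $I-2\Theta$ is an orthogonal matrix, we find

$$\|X_j(u_j+v_j)\|^2\le p_j.$$

By (2.3), $\sum_jp_j\le x^TP'x\le x^TPx$. This proves $0\preceq P_{X,1}-S\preceq P$.

For an optimal $P$ scaled as in (2.1), we deduce that $\beta_r\le\kappa_r$. Conversely, a minimizer $X$ in (2.5) satisfies $S\preceq P_{X,1}\preceq(1+\beta_r)S$. $\square$

This result can be restated in terms of an approximation error. Let

$$\omega_r=\min\big\{\|D^{-1/2}(\tilde L-L)S^{-1/2}\|:\ \operatorname{rank}\tilde M_j\le r_j,\ j=1,\dots,N\big\}. \tag{2.6}$$

When $G=0$, the norm in (2.6) equals $\|D^{-1/2}(\tilde LL^{-1}-I)D^{1/2}\|$.

> **Corollary 2.5.** One has
> $$\omega_r^2=\min_{X\in\mathcal X_r}\ \max_{x\neq0}\ \frac{\sum_j\|X_ju_j\|^2}{x^TSx} \tag{2.7}$$
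> and
> $$2\omega_r-1\le\sqrt{\kappa_r}\le2\omega_r+1. \tag{2.8}$$

**Proof.** Block $0$ of $D^{-1/2}(\tilde L-L)x$ is zero, and block $j\ge1$ is $u_j-Q_j^{-1/2}\tilde M_jx_{j-1}$. Its norm is at least $\|X_ju_j\|$ if $X_j$ projects onto the orthogonal complement of the range of $Q_j^{-1/2}\tilde M_j$. Conversely, for a given $X$, this block equals $X_ju_j$ when $\tilde M_j=Q_j^{1/2}(I-X_j)Q_j^{-1/2}M_j$. This proves (2.7) and shows that the minimum in (2.6) exists.

Now let $x^TSx=1$, so that $\sum_j\|v_j-u_j\|^2\le1$. The identity $2u_j=(u_j+v_j)-(v_j-u_j)$, with $X$ optimal in (2.5), gives

$$2\omega_r\le\sqrt{\beta_r}+1\le\sqrt{\kappa_r}+1.$$

The identity $tu_j+t^{-1}v_j=(t+t^{-1})u_j+t^{-1}(v_j-u_j)$, with $X$ optimal in (2.7), gives

$$\kappa_r\le\kappa(S,P_{X,t})\le1+\big(t\omega_r+t^{-1}(\omega_r+1)\big)^2.$$

The infimum of the right-hand side over $t>0$ is $1+4\omega_r(\omega_r+1)=(2\omega_r+1)^2$. $\square$

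No smallness assumption is needed in (2.8). If no model with ranks $r$ has a moderate weighted error, then no member of $\mathcal P_r$ has a moderate condition number, however it is constructed.

We finally return to the exact setting of [10], in which the background term is preconditioned using the true weights.

> **Theorem 2.6.** Suppose that $G=0$, and let $\kappa_r^D$ be the infimum of $\kappa(S,\tilde L^TD^{-1}\tilde L)$ subject to $\operatorname{rank}\tilde M_j\le r_j$ for all $j$. Then
> $$\kappa_r\le\kappa_r^D\le\kappa_r^2.$$

**Proof.** The first inequality follows from Lemma 2.1. For the second, take $P=\tilde L^T\tilde D^{-1}\tilde L$ from Corollary 2.3, with $S\preceq P\preceq\kappa_rS$. Applying (2.2) to both $S=L^TD^{-1}L$ and $P$ yields

$$D^{-1}\preceq\tilde D^{-1}\preceq\kappa_rD^{-1}.$$

Therefore $\kappa_r^{-1}S\preceq\kappa_r^{-1}P\preceq\tilde L^TD^{-1}\tilde L\preceq P\preceq\kappa_rS$. $\square$

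## 3 Two illustrative examples

In both examples $G=0$ and $M_j=I_n$ for all $j$.

The first, a variant of the two-by-two example of [10], shows that the square in Theorem 2.6 is needed. Let $N=1$, $r_1<n$, $Q_0=\eta^2I_n$ and $Q_1=I_n$, with $\eta>0$. Preconditioning $S$ by its block diagonal gives the eigenvalues $1\pm c$, where $c=\eta/\sqrt{1+\eta^2}$. Hence

$$\kappa_r\le\frac{1+c}{1-c}=(1+c)^2(1+\eta^2)\le4(1+\eta^2).$$

Moreover $\omega_r=\eta$ by (2.7), so $\kappa_r\to\infty$ with $\eta$. If the true weights are kept, the condition number is $\|T\|^2\|T^{-1}\|^2$, where

$$T=D^{-1/2}\tilde LL^{-1}D^{1/2}=\begin{pmatrix}I_n&0\\ \eta(I_n-\tilde M_1)&I_n\end{pmatrix}.$$

Applying $T^{\pm1}$ to $(z,0)$, with $z$ a null vector of $\tilde M_1$, shows that $\|T^{\pm1}\|^2\ge1+\eta^2$. Thus

$$\kappa_r^D\ge(1+\eta^2)^2\ge\kappa_r^2/16.$$

The second example shows that the approximate model may have to vary in time even when the problem does not. We use a sign-change argument going back to [9]. Suppose that all the $\tilde M_j$ annihilate the same unit vector $z$. Then, whatever $\tilde D$ is, the quadratic form of the model preconditioner takes equal values on the two vectors defined by $x^\pm_j=(\pm1)^jf_jz$, for any scalars $f_j$ not all zero. Hence

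$$\kappa(S,\tilde L^T\tilde D^{-1}\tilde L)\ge\frac{(x^-)^TSx^-}{(x^+)^TSx^+}. \tag{3.1}$$

Let $n=N$, $D=I$ and $r_j=n-1$. Taking $f_j=j+1$ in (3.1), we see that every constant singular $\tilde M$, with any weights $\tilde D$, gives a condition number of at least

$$\frac1{N+1}\sum_{j=0}^N(2j+1)^2=\frac{(2N+1)(2N+3)}3. \tag{3.2}$$

Now discard a different coordinate at each boundary, by taking $X_j=e_je_j^T$. With $\xi=Lx$, the Cauchy–Schwarz inequality gives

$$\sum_{j=1}^N\|X_ju_j\|^2=\sum_{j=1}^N\Big(\sum_{i<j}e_j^T\xi_i\Big)^2\le N\|\xi\|^2=N\,x^TSx.$$

Thus $\kappa_r\le(2\sqrt N+1)^2$ by Corollary 2.5. This grows linearly in $N$, whereas (3.2) grows quadratically.

The same problem shows that the order of the factors in the error matters. For $r=0$, the error $L\tilde L^{-1}-I$ used in [10] has norm one, while $\kappa_0$ is at least (3.2). That error therefore cannot replace $\tilde LL^{-1}-I$ in (2.8).

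## 4 Application to weakly-constrained 4D-Var

Low-rank models are well suited to parallel computation. If $\tilde M_j=U_jV_j^T$ with $r_j$ columns in each factor, the solution of $\tilde Lx=b$ is given by $x_0=b_0$ and $x_j=b_j+U_js_j$, where

$$s_1=V_1^Tb_0,\qquad s_{j+1}=V_{j+1}^Tb_j+(V_{j+1}^TU_j)s_j.$$

Only this small recurrence is sequential.

Formula (2.5) couples all the sub-windows, so it is natural to ask how well one can do by treating each boundary separately. Let $\Sigma_{ij}$ denote the blocks of the analysis error covariance $S^{-1}$, and set

$$C_j=\Sigma_{jj}^{-1/2}\,\Sigma_{j,j-1}\,\Sigma_{j-1,j-1}^{-1/2}.$$

The singular values $1>c_{j1}\ge\dots\ge c_{jn}$ of $C_j$ are the canonical correlations between consecutive states. With the convention $c_{j,n+1}=0$, define

$$\rho=\max_{1\le j\le N}c_{j,r_j+1},\qquad\chi=\frac{1+\rho}{1-\rho}.$$

Let $\tilde C_j$ be the singular value decomposition of $C_j$ truncated after $r_j$ terms, and put

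$$\tilde M_j=\Sigma_{jj}^{1/2}\tilde C_j\Sigma_{j-1,j-1}^{-1/2},\qquad\tilde Q_0=\Sigma_{00},\qquad\tilde Q_j=\Sigma_{jj}^{1/2}(I-\tilde C_j\tilde C_j^T)\Sigma_{jj}^{1/2}. \tag{4.1}$$

> **Theorem 4.1.** The model preconditioner $P$ defined by (4.1) belongs to $\mathcal P_r$, and the eigenvalues of $P^{-1}S$ lie in $[\chi^{-1},\chi]$. Moreover
> $$\chi\le\kappa_r\le\kappa(S,P)\le\chi^2\le\kappa_r^2. \tag{4.2}$$

**Proof.** A block diagonal change of variables preserves $\mathcal P_r$ and all relative condition numbers. We may thus assume that $\Sigma_{jj}=I$ for all $j$.

By Lemma 2.1, $S=\hat L^T\hat D^{-1}\hat L$ for some $\hat M_j$ and $\hat Q_j$. The matrix $\hat LS^{-1}=\hat D\hat L^{-T}$ is block upper triangular, with block diagonal $\hat D$. Reading off its $(j,j-1)$ and $(j,j)$ blocks gives

$$\hat M_j=C_j,\qquad\hat Q_0=I,\qquad\hat Q_j=I-C_jC_j^T. \tag{4.3}$$

Let $a_{jk}$ be the coordinates of $x_{j-1}$ in the basis of right singular vectors of $C_j$, and $b_{jk}$ those of $x_j$ in the basis of left singular vectors. Then

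$$x^TSx=\|x_0\|^2+\sum_{j,k}\frac{(b_{jk}-c_{jk}a_{jk})^2}{1-c_{jk}^2}.$$

For $0\le c<1$, expanding both sides verifies that

$$\frac{(b-ca)^2}{1-c^2}+\frac{a^2-b^2}2=\frac{1+c}{1-c}\,\frac{(a-b)^2}4+\frac{1-c}{1+c}\,\frac{(a+b)^2}4=:\phi_c(a,b).$$

Since $\sum_{j,k}(a_{jk}^2-b_{jk}^2)=\|x_0\|^2-\|x_N\|^2$, we obtain

$$x^TSx=\tfrac12\|x_0\|^2+\tfrac12\|x_N\|^2+\sum_{j,k}\phi_{c_{jk}}(a_{jk},b_{jk}).$$

The same formula holds for $x^TPx$, with $c_{jk}$ replaced by zero for $k>r_j$. All terms are nonnegative, and $\chi^{-1}\phi_0\le\phi_c\le\chi\phi_0$ for $0\le c\le\rho$. A term-by-term comparison, as in element-wise eigenvalue bounds [17], now gives $\chi^{-1}P\preceq S\preceq\chi P$. Also $P\in\mathcal P_r$ by Lemma 2.1.

It remains to prove $\kappa_r\ge\chi$, for which we may assume $\rho>0$. Choose $j$ with $c_{j,r_j+1}=\rho$, and let $\bar P\in\mathcal P_r$. The block $(\bar P^{-1})_{j,j-1}$ has rank at most $r_j$, so its null space contains a unit vector $g$ with $c:=\|C_jg\|\ge\rho$. Let $z^\pm$ have $g$ in block $j-1$, $\pm C_jg/c$ in block $j$, and zeros elsewhere. The quadratic form of $\bar P^{-1}$ takes the same value on $z^+$ and $z^-$, while that of $S^{-1}$ takes the values $2(1\pm c)$. Hence

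$$\kappa(S,\bar P)=\kappa(S^{-1},\bar P^{-1})\ge\frac{1+c}{1-c}\ge\chi.\qquad\square$$

Neither bound in $\chi\le\kappa_r\le\chi^2$ can be improved as a function of $\rho$. For $N=1$, the eigenvalues of $S^{-1}P$ are $1$ and $1\pm c_{1k}$ for $k>r_1$, and we recover the known value $\kappa_r=\chi$ [1, 19]. For the other end, take

$$G=0,\qquad M_j=\rho I_n,\qquad Q_0=I_n,\qquad Q_j=(1-\rho^2)I_n,\qquad n>\textstyle\sum_jr_j,$$

so that $C_j=\rho I_n$. The optimal $\tilde M_j$ of Corollary 2.3 then have a common null vector, and (3.1) with $f_j=1$ gives

$$\kappa_r\ge\frac{1+N\chi}{1+N/\chi}.$$

The right-hand side tends to $\chi^2$ as $N$ grows.

For the background term alone, the truncated model can also be used with the true weights. In that case

$$\Sigma_{00}=Q_0,\qquad\Sigma_{jj}=M_j\Sigma_{j-1,j-1}M_j^T+Q_j,\qquad C_j=\Sigma_{jj}^{-1/2}M_j\Sigma_{j-1,j-1}^{1/2}.$$

> **Corollary 4.2.** Suppose that $G=0$, and let the $\tilde M_j$ be given by (4.1). Then the eigenvalues of $(\tilde L^{-1}D\tilde L^{-T})(L^TD^{-1}L)$ lie in
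> $$\Big[(1-\rho)^2,\ \frac{1+\rho}{1-\rho}\Big].$$

**Proof.** By (2.2), $\hat D=D$ when $G=0$. Comparing (4.1) with (4.3) gives $(1-\rho^2)\tilde D\preceq D\preceq\tilde D$. Hence

$$P\preceq\tilde L^TD^{-1}\tilde L\preceq(1-\rho^2)^{-1}P.$$

The result follows from Theorem 4.1 and the identity $(1-\rho^2)/\chi=(1-\rho)^2$. $\square$

This is the matrix studied in [10, Corollary 4.2], for a different choice of approximate model. The present interval never contains zero, and it depends on $N$, $n$, $D$ and the dynamics only through $\rho$. In particular, a family of background terms can be preconditioned uniformly well within $\mathcal P_r$ if and only if $\rho$ stays away from one. When it does, the form $\tilde L^TD^{-1}\tilde L$ already suffices.

One might hope for a refinement of (4.1) that attains the optimum, as the singular value decomposition does for two blocks. Unless P = NP, no polynomial-time construction does so, and the weights alone are enough to cause the difficulty.

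> **Theorem 4.3.** Fix $1\le\gamma<3/2$. Given rational data, with $n$ and $N$ part of the input, it is NP-hard to compute a number in $[\kappa_r,\gamma\kappa_r]$. This holds even if $G=0$, $M_j=I_n$ and $r_j\in\{1,2\}$ for all $j$.

**Proof.** Satisfiability is NP-complete for formulas in which each clause has two or three literals, on distinct variables, and each variable occurs at most three times [16]. After eliminating the variables that occur with only one sign, we may assume that each literal occurs at most twice.

*1. Subspaces.* For such a formula with $p$ variables, let $n=4p$. Give each literal $\ell$ two coordinate vectors of $\mathbb R^n$ of its own, and let $h_\ell$ be their sum divided by $\sqrt2$. Assign one of the two, denoted $e_{\ell,c}$, to each clause $c$ containing $\ell$, using different vectors for different clauses.

Associate with each variable $z$ the subspace $\operatorname{span}\{h_z,h_{\neg z}\}$, and with each clause $c$ the subspace $\operatorname{span}\{e_{\ell,c}:\ell\in c\}$. Call these subspaces $\mathcal V_1,\dots,\mathcal V_N$. Their orthogonal projectors $\Pi_j$ have rational entries.

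If the formula is satisfiable, there are orthonormal vectors $w_j\in\mathcal V_j$. For each variable take $h_\ell$ with $\ell$ its false literal, and for each clause take $e_{\ell,c}$ with $\ell$ a true literal.

If it is not satisfiable, we claim that every choice of unit vectors $w_j\in\mathcal V_j$ satisfies

$$\Big\|\sum_jw_jw_j^T\Big\|\ge\frac32. \tag{4.4}$$

For each variable $z$, declare false one literal $\ell\in\{z,\neg z\}$ with $|w_z^Th_\ell|\ge1/\sqrt2$. Some clause $c$ then has only false literals. If $\ell\in c$ has variable $z$, then

$$|w_c^Tw_z|=\frac{|w_c^Te_{\ell,c}|\,|w_z^Th_\ell|}{\sqrt2}\ge\frac{|w_c^Te_{\ell,c}|}2.$$

The vectors $w_z$ are orthonormal, so the projection of $w_c$ onto their span has norm at least $1/2$. Let $w$ be this projection, normalized. Then $\sum_jw_jw_j^T\succeq w_cw_c^T+ww^T$, and the latter matrix has norm $1+w_c^Tw\ge3/2$. This proves (4.4).

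*2. The least-squares problem.* Let $t=kN$, for a positive integer $k$ to be chosen, and set

$$M_j=I_n,\qquad Q_0=t^4I_n,\qquad Q_j=\Pi_j+t^2(I-\Pi_j),\qquad r_j=\dim\mathcal V_j-1.$$

*3. Satisfiable formulas.* Take $X_j=w_jw_j^T+I-\Pi_j$, with the $w_j$ orthonormal. If $x^TSx=1$, then $\|x_0\|\le t^2$ and $\|x_j-x_0\|\le t\sqrt N$ for all $j$. Therefore

$$\sum_j\|X_jQ_j^{-1/2}x_0\|^2\le(1+Nt^{-2})\,t^4,\qquad\sum_j\|X_jQ_j^{-1/2}(x_{j-1}-x_0)\|^2\le N^2t^2.$$

By (2.7), $\omega_r\le t^2+2Nt$, and (2.8) gives $\sqrt{\kappa_r}\le(2+5/k)\,t^2$.

*4. Unsatisfiable formulas.* For any $X\in\mathcal X_r$, a dimension count shows that the range of $X_j$ contains a unit vector $w_j\in\mathcal V_j$. For the constant trajectory $x_j=x_0$, we have

$$\|X_ju_j\|\ge|w_j^Tx_0|,\qquad x^TSx=t^{-4}\|x_0\|^2.$$

By (2.7) and (4.4), $\omega_r^2\ge\frac32t^4$, and (2.8) gives $\sqrt{\kappa_r}\ge(\sqrt6-1/k)\,t^2$.

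Finally choose $k$, depending only on $\gamma$, so that $(\sqrt6-1/k)^2>\gamma\,(2+5/k)^2$. A number in $[\kappa_r,\gamma\kappa_r]$ then decides satisfiability, and the reduction takes polynomial time. $\square$

## 5 Conclusions

For the block tridiagonal systems (1.2), approximate models with modified weights are optimal among all symmetric positive-definite preconditioners with the same coupling ranks. The optimal condition number is determined, up to lower-order terms, by the smallest weighted model error. For the background term, the inefficiency observed in [10] thus has two sources. One is imposed by the rank constraint, and no preconditioner in the class avoids it. The other comes from keeping the true weights, and amounts at worst to a squaring.

These results measure a preconditioner by the information it exchanges when applied. They do not count the cost of building it, and (4.1) requires covariance blocks that would have to be estimated in a large application. They also do not cover errors correlated in time or indefinite preconditioners for the saddle formulation.

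## References

1. E. Agullo, E. Darve, L. Giraud and Y. Harness. Low-rank factorizations in data sparse hierarchical algorithms for preconditioning symmetric positive definite matrices. *SIAM J. Matrix Anal. Appl.* 39, 2018.
2. M. A. Ajiz and A. Jennings. A robust incomplete Choleski-conjugate gradient algorithm. *Int. J. Numer. Methods Eng.* 20, 1984.
3. W. N. Anderson. Shorted operators. *SIAM J. Appl. Math.* 20, 1971.
4. D. Braess and P. Peisker. On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning. *IMA J. Numer. Anal.* 6, 1986.
5. I. Daužickaitė, A. S. Lawless, J. A. Scott and P. J. van Leeuwen. On time-parallel preconditioning for the state formulation of incremental weak constraint 4D-Var. arXiv:2105.09802, 2021.
6. U. B. Desai and D. Pal. A transformation approach to stochastic model reduction. *IEEE Trans. Automat. Control* 29, 1984.
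7. S. C. Eisenstat, J. W. Lewis and M. H. Schultz. Optimal block diagonal scaling of block 2-cyclic matrices. *Linear Algebra Appl.* 44, 1982.
8. M. Fisher and S. Gürol. Parallelization in the time dimension of four-dimensional variational data assimilation. *Q. J. R. Meteorol. Soc.* 143, 2017.
9. G. E. Forsythe and E. G. Straus. On best conditioned matrices. *Proc. Amer. Math. Soc.* 6, 1955.
10. S. Gratton, S. Gürol, E. Simon and Ph. L. Toint. A note on preconditioning weighted linear least squares, with consequences for weakly-constrained variational data assimilation. arXiv:1709.09031, 2017; *Q. J. R. Meteorol. Soc.* 144, 2018.
11. M. Green. A relative error bound for balanced stochastic truncation. *IEEE Trans. Automat. Control* 33, 1988.
12. A. Griewank and Ph. L. Toint. On the existence of convex decompositions of partially separable functions. *Math. Program.* 28, 1984.
13. J. Hope-Collins, J. M. Tabeart and D. A. Ham. fdvar: Automated parallel-in-time 4DVar data assimilation for any PDE using Firedrake. arXiv:2611.34998, 2026.
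14. A. S. Lawless, N. K. Nichols, C. Boess and A. Bunse-Gerstner. Using model reduction methods within incremental four-dimensional variational data assimilation. *Mon. Weather Rev.* 136, 2008.
15. J. M. Tabeart and J. W. Pearson. Saddle point preconditioners for weak-constraint 4D-Var. arXiv:2105.06975, 2021.
16. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.
17. A. J. Wathen. Realistic eigenvalue bounds for the Galerkin mass matrix. *IMA J. Numer. Anal.* 7, 1987.
18. J. Xia. Robust and effective eSIF preconditioning for general SPD matrices. arXiv:2007.03729, 2020.
19. J. Xia and Z. Xin. Effective and robust preconditioning of general SPD matrices via structured incomplete factorization. *SIAM J. Matrix Anal. Appl.* 38, 2017.
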